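\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\sh}{{\uparrow}}
\newcommand{\lift}{{\Uparrow}}
\newcommand{\id}{\mathit{id}}

\begin{document}
\title{The Undecidability of Unification Modulo $\sigma$ with One Unknown
Occurring Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{definition}
The {\it terms} and {\it substitutions} of the $\sigma$-calculus
\cite{ACCL,DHK} are
$$a ::= {\tt 1} \mid X \mid (a~b) \mid \lambda a \mid a[s]
\qquad\qquad
s ::= \id \mid \sh \mid S \mid a \cdot s \mid s \circ t$$
where $X$ is a {\it term unknown} and $S$ a {\it substitution unknown}.
The index ${\tt i}$ stands for ${\tt 1}[\sh^{i-1}]$, and $\lift s$ for
${\tt 1} \cdot (s \circ \sh)$. The system $\sigma$ has the rules
$$\begin{array}{l@{\qquad}l@{\qquad}l}
(a~b)[s] \to (a[s]~b[s]) & {\tt 1}[a \cdot s] \to a & a[\id] \to a \\
(\lambda a)[s] \to \lambda (a[\lift s]) & a[s][t] \to a[s \circ t] &
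\id \circ s \to s \\
(a \cdot s) \circ t \to a[t] \cdot (s \circ t) &
\sh \circ (a \cdot s) \to s & s \circ \id \to s \\
(s \circ t) \circ t' \to s \circ (t \circ t') &
{\tt 1}[s] \cdot (\sh \circ s) \to s & {\tt 1} \cdot \sh \to \id
\end{array}$$
and equality is always taken modulo these rules.

We consider both the {\it untyped} calculus and the simply {\it typed}
calculus of \cite{DHK}. In the latter, abstractions carry types, terms have
sorts $\Gamma \vdash T$ and substitutions have sorts $\Gamma \vdash \Delta$.
The term $a[s]$ has sort $\Gamma \vdash T$ when $s$ has sort
$\Gamma \vdash \Delta$ and $a$ has sort $\Delta \vdash T$. Each sort has
infinitely many unknowns.

A {\it $\sigma$-unification problem} is an equation $a = b$ between terms.
A {\it solution} is a first order replacement $\theta$ of its unknowns, by
expressions that may themselves contain unknowns, such that
$\theta a = \theta b$. In the typed calculus, $a$ and $b$ have the same sort
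and $\theta$ preserves sorts.
\end{definition}

\begin{proposition}\label{source}
In the typed calculus, the solvability of $\sigma$-unification problems is
undecidable.
\end{proposition}

\begin{proof}
See \cite{Dowek}, where second order unification \cite{Goldfarb} is reduced
to this problem.
\end{proof}

\begin{remark}
Proposition~\ref{source} bounds neither the number of unknowns nor the number
of their occurrences. We prove that one term unknown occurring twice is
enough, with or without types, even when the two substitutions applied to it
are fixed, contain no unknown and have six components
(Corollary~\ref{main}). We then prove that solvability is decidable when no
unknown is repeated. This gives the exact boundary in terms of occurrences
(Corollary~\ref{dichotomy}). Earlier work is discussed in the closing remarks.
\end{remark}

\begin{proposition}
The system $\sigma$ is terminating and confluent. The normal terms without
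unknowns are the {\em pure} terms, built from indices by application and
abstraction. A substitution without substitution unknowns has a normal form
$u_1 \cdots u_p \cdot \sh^n$, and
\begin{equation}\label{index}
{\tt i}[u_1 \cdots u_p \cdot \sh^n] =
\begin{cases}
u_i & \text{if } i \leq p,\\
\text{the index } i-p+n & \text{if } i > p.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
See \cite{ACCL,CHL,DHK}.
\end{proof}

\begin{definition}
Let $\iota$ be an atomic type. Let $\Gamma_0$ be the context made of three
copies of $\iota$ followed by $\iota \to \iota \to \iota$, and $\Delta_0$ the
context made of eight copies of $\iota$ followed by
$\iota \to \iota \to \iota$. We write
$$e = {\tt 1}, \qquad d = {\tt 2}, \qquad k = {\tt 3}, \qquad
u * v = (({\tt 4}~u)~v).$$
A {\it tree} is a term built from $e$, $d$ and $k$ with $*$. It has sort
$\Gamma_0 \vdash \iota$. Put
$$l_1 = e*e, \qquad l_2 = l_3 = l_4 = e*d, \qquad l_5 = l_6 = e*k,
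\qquad r_1 = e.$$
Given trees $r_2, \dots, r_6$, which will be chosen later, the substitutions
$$s_0 = l_1 \cdots l_6 \cdot \sh \qquad\text{and}\qquad
t_0 = r_1 \cdots r_6 \cdot \sh$$
have sort $\Gamma_0 \vdash \Delta_0$. To each tree $a$ we associate the problem
$${\cal E}_a : \qquad X[s_0] = a * X[t_0]$$
where, in the typed calculus, $X$ has sort $\Delta_0 \vdash \iota$.
\end{definition}

\begin{definition}
The {\it step} relation $\Rightarrow$ is the least relation on trees such that
\begin{itemize}
\item $l_i \Rightarrow r_i$ for $1 \leq i \leq 6$ (these are the
{\it root steps}),
\item $d \Rightarrow d$ and $k \Rightarrow k$,
\item if $u_1 \Rightarrow v_1$ and $u_2 \Rightarrow v_2$, then
$u_1 * u_2 \Rightarrow v_1 * v_2$.
\end{itemize}
In particular, there is no step from $e$. The set of {\it durations} of a tree
$u$ is $D(u) = \{n \geq 0 \mid u \Rightarrow^n e\}$.
\end{definition}

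\begin{proposition}\label{step}
If $x$ is a pure term and $x[s_0]$ is a tree, then $x[t_0]$ is a tree and
$x[s_0] \Rightarrow x[t_0]$. Conversely, if $u \Rightarrow v$, there is a pure
term $x$ of sort $\Delta_0 \vdash \iota$ with $x[s_0] = u$ and $x[t_0] = v$.
\end{proposition}

\begin{proof}
We prove the first statement by induction on $x$. The term $x$ is not an
abstraction, since $x[s_0]$ is not one.
\begin{itemize}
\item If $x$ is an index $i \leq 6$, then $x[s_0] = l_i$ and $x[t_0] = r_i$.
\item If $x$ is an index $i > 6$, then $x[s_0]$ and $x[t_0]$ are both the index
$i-5 \geq 2$. Being a tree, this index is $d$ or $k$.
\item If $x = (x'~x_2)$, then $x[s_0]$ is a tree $u_1 * u_2$, so
$x'[s_0] = ({\tt 4}~u_1)$ and $x_2[s_0] = u_2$. No index is mapped by $s_0$ to
a term of the form $({\tt 4}~u_1)$. Hence $x' = (x''~x_1)$ with
$x_1[s_0] = u_1$ and $x''[s_0] = {\tt 4}$, which forces $x'' = {\tt 9}$. Thus
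$x[t_0] = x_1[t_0] * x_2[t_0]$, and the induction hypothesis applies to $x_1$
and $x_2$.
\end{itemize}
For the converse, follow the definition of $\Rightarrow$. Take $x = {\tt i}$ in
the first clause, $x = {\tt 7}$ or $x = {\tt 8}$ in the second, and
$x = (({\tt 9}~x_1)~x_2)$ in the third.
\end{proof}

\begin{proposition}\label{reach}
For every tree $a$, the following are equivalent:
\begin{enumerate}
\item ${\cal E}_a$ has a solution in the typed calculus,
\item ${\cal E}_a$ has a solution in the untyped calculus,
\item there is a tree $v$ such that $a * v \Rightarrow v$,
\item $D(a) \neq \emptyset$.
\end{enumerate}
When they hold, there is a solution that maps $X$ to a well typed pure term.
\end{proposition}

\begin{proof}
Erasing types shows that 1 implies 2. Assume 2. After instantiating the
unknowns that remain in the solution by ${\tt 1}$ and $\id$, we get a pure term
$x$ with $x[s_0] = a * x[t_0]$. We show by induction on $x$ that such an
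equality, with $a$ any tree, forces $x[t_0]$ to be a tree. If $x$ is an index,
it is at most $6$ and $x[t_0]$ is some $r_i$. Otherwise, as in the last case of
the previous proof, $x = (({\tt 9}~x_1)~x_2)$ with
$$x_1[s_0] = a \qquad\text{and}\qquad
x_2[s_0] = x[t_0] = x_1[t_0] * x_2[t_0].$$
Then $x_1[t_0]$ is a tree by Proposition~\ref{step}, and $x_2[t_0]$ is a tree
by the induction hypothesis. So $v = x[t_0]$ is a tree, and
Proposition~\ref{step} gives $a * v \Rightarrow v$. Thus 2 implies 3. The
second half of Proposition~\ref{step} shows that 3 implies 1, with a pure
solution.

We derive 4 from 3 by induction on $v$. If $a * v \Rightarrow v$ is a root
step, then $a = e$, since every $l_i$ has $e$ on its left. Otherwise
$v = a' * v'$ with $a \Rightarrow a'$ and $v \Rightarrow v'$. The last step
reads $a' * v' \Rightarrow v'$. So $D(a')$ is not empty, and neither is $D(a)$.

We derive 3 from $a \Rightarrow^n e$ by induction on $n$. If $n = 0$, take
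$v = e$. Otherwise $a \Rightarrow a' \Rightarrow^{n-1} e$, and
$a' * v' \Rightarrow v'$ for some tree $v'$. For $v = a' * v'$ we get
$a * v \Rightarrow a' * v' = v$.
\end{proof}

\begin{definition}
The {\it processes} are the trees generated by
$$P, Q ::= e \mid P * Q \mid P * d \mid P * k.$$
We write $\delta P$ for $P * P$. From now on $r_2, \dots, r_6$ are processes.
Sets of integers are added elementwise, and we put
$$Z = 1 + (D(r_2) \cup D(r_3) \cup D(r_4)), \qquad
Y = 1 + (D(r_5) \cup D(r_6)).$$
\end{definition}

\begin{proposition}\label{durations}
For all processes $P$ and $Q$,
$$\begin{array}{l@{\qquad\quad}l}
D(e) = \{0\}, & D(P*Q) = 1 + (D(P) \cap D(Q)), \\[2pt]
D(P*d) = D(P) + Z, & D(P*k) = D(P) + Y.
\end{array}$$
In particular, $D(\delta P) = 1 + D(P)$.
\end{proposition}

\begin{proof}
The first equality holds because there is no step from $e$. A step leads from
$d$ only to $d$, from $k$ only to $k$, and therefore from a process only to a
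process. The trees $d$ and $k$ are not processes.

Let $u$ be $Q$, $d$ or $k$. A sequence of steps from $P * u$ to $e$ contains a
root step. If $m$ steps precede the first one, then $P \Rightarrow^m e$ and
$u \Rightarrow^m u'$, where $e * u'$ is some $l_i$, and the sequence continues
from $r_i$. If $u = Q$, then $u'$ is a process, so $u' = e$, $i = 1$ and the
length of the sequence is $m+1$. If $u = d$, then $i \in \{2,3,4\}$ and the
length is in $m + Z$. If $u = k$, then $i \in \{5,6\}$ and the length is in
$m + Y$.

Conversely, a sequence $P \Rightarrow^m e$ can be run side by side with
$Q \Rightarrow^m e$, with $d \Rightarrow^m d$ or with $k \Rightarrow^m k$. It
can then be followed by any of the corresponding root steps and any sequence
from $r_i$ to $e$.
\end{proof}

\begin{proposition}\label{finite}
Let $M \geq 2$, $r_2 = e$, $r_3 = \delta e$ and $r_4 = \delta^M e$. Let
$F \subseteq \{0, \dots, M-2\}$. For every large enough integer $H$, there is a
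process $P$ not containing $k$ such that $D(P) = H + F$, whatever the
processes $r_5$ and $r_6$ are.
\end{proposition}

\begin{proof}
By Proposition~\ref{durations}, $Z = 1 + \{0,1,M\}$, and the durations of a
process not containing $k$ do not depend on $r_5$ and $r_6$. Call a finite set
of integers {\it realizable} if it has the property claimed for $F$.
Translates of realizable sets are realizable. So is the intersection of two
realizable sets, by the formula for $D(P*Q)$.

Let $W_j$ be the set of sums of $j$ elements of $\{0,1,M\}$. The process
$(\cdots(e*d)\cdots)*d$ with $j$ occurrences of $d$ has durations $j + W_j$.
Applying $\delta$ repeatedly, we see that $W_j$ is realizable. Moreover
$$W_j = \{y \geq 0 \mid w(y) \leq j\} \qquad\text{where}\qquad
w(y) = \lfloor y/M \rfloor + (y \bmod M).$$
The finite set $W_{M-2}$ contains $F$. So it suffices to find, for each
$n \geq 0$ outside $F$, a translate of some $W_j$ that contains $F$ but not $n$.

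Write $n = qM + z$ with $0 \leq z < M$, and put $y = M-1-z$ and $j = q+M-2$.
Then $w(n+y) = j+1$, so $n \notin W_j - y$. Let $m \in F$. We have
$0 \leq m+y \leq 2M-3$. If $m + y \neq M-1$, this gives
$w(m+y) \leq M-2 \leq j$. If $m+y = M-1$, then $m = z$. As $n \notin F$, we
then have $q \geq 1$, and $w(m+y) = M-1 \leq j$. Hence $F \subseteq W_j - y$.
\end{proof}

\begin{proposition}\label{fixpoint}
Let $F_0$ be a finite set of natural numbers and ${\cal F}$ a nonempty finite
family of such sets. For every large enough $H$, the processes
$r_2, \dots, r_6$ can be chosen so that $Y$ is the unique set of natural
numbers satisfying
\begin{equation}\label{eqY}
Y = (H + F_0) \;\cup\; \bigcap_{F \in {\cal F}} (H + F + Y + Y).
\end{equation}
\end{proposition}

\begin{proof}
Choose $M \geq 2$ such that all the given sets are included in
$\{0, \dots, M-2\}$, and take $r_2$, $r_3$, $r_4$ as in
Proposition~\ref{finite}. List ${\cal F}$, with repetitions if necessary, as
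$F_1, \dots, F_{2^h}$. For $H$ large enough, that proposition gives processes
$r_5$ and $P_1, \dots, P_{2^h}$ such that
$$D(r_5) = H - 1 + F_0, \qquad D(P_j) = H - h - 1 + F_j.$$
Let $r_6$ be the complete binary $*$-product of height $h$ of the processes
$(P_j * k) * k$. By Proposition~\ref{durations},
$$D(r_6) = h + \bigcap_j (H - h - 1 + F_j + Y + Y).$$
So $Y$ satisfies (\ref{eqY}). When $H \geq 1$, whether a number belongs to the
right-hand side of (\ref{eqY}) depends only on the elements of $Y$ smaller than
this number. Uniqueness follows by induction.
\end{proof}

\begin{definition}
A {\it unary conjunctive grammar} (in binary normal form) consists of finitely
many nonterminals and finitely many rules, each of one of the forms
$$A \to 1 \qquad\text{and}\qquad
A \to (B_1 + C_1) \,\&\, \cdots \,\&\, (B_m + C_m) \quad (m \geq 1).$$
Rules of the second form are called {\it conjunctive}, and the $B_i + C_i$ are
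their {\it conjuncts}. The sets $L(A)$ of positive integers are defined by
induction on $n$ as follows. We have $n \in L(A)$ if $n = 1$ and $A \to 1$ is a
rule, or if some conjunctive rule for $A$ is such that
$n \in L(B_i) + L(C_i)$ for all $i$.
\end{definition}

\begin{proposition}\label{jo}
Let $q \geq 4$ and let $L \subseteq \{0, \dots, q-1\}^+$ be a finite
intersection of linear context-free languages, with no word of $L$ beginning
with $0$. The set of numbers whose base $q$ notation is in $L$ is $L(A)$ for a
nonterminal $A$ of some unary conjunctive grammar.
\end{proposition}

\begin{proof}
See \cite{JO}, where this is proved for all languages recognized by trellis
automata. These include the finite intersections of linear context-free
languages \cite{Trellis}. For the binary normal form, see \cite{Okhotin}.
\end{proof}

\begin{proposition}\label{bb}
Every recursively enumerable language is the image, under a homomorphism, of
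the intersection of two linear context-free languages.
\end{proposition}

\begin{proof}
See \cite{BB}.
\end{proof}

\begin{proposition}\label{re}
For every recursively enumerable set $K$ of natural numbers, there are an
integer $q$ and a unary conjunctive grammar with nonterminals $A_0$ and $B_0$
such that, for all $m \geq 0$,
$$m \in K \quad\text{if and only if}\quad
L(A_0) \cap (q^m + L(B_0)) \neq \emptyset.$$
\end{proposition}

\begin{proof}
By Proposition~\ref{bb}, $\{0^m \mid m \in K\} = \varphi(L_1 \cap L_2)$, where
$L_1, L_2 \subseteq \Sigma^*$ are linear context-free and
$\varphi : \Sigma^* \to 0^*$ is a homomorphism. After renaming the letters, we
may assume that $\Sigma = \{2, 4, \dots, q-2\}$ with $q \geq 4$ even. The
language $\{2\,z\,1\,\varphi(z) \mid z \in L_1 \cap L_2\}$ is the intersection
of the three linear context-free languages
$$2\,L_1\,1\,0^*, \qquad 2\,L_2\,1\,0^*, \qquad
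\{2\,z\,1\,\varphi(z) \mid z \in \Sigma^*\}.$$
By Proposition~\ref{jo}, the numbers it denotes in base $q$ form a set
$L(A_0)$. Likewise, the positive numbers whose digits are all even form a set
$L(B_0)$. We take the disjoint union of the two grammars.

Adding $q^m$ to an element of $L(B_0)$ produces no carry, and the result has a
single odd digit, of weight $q^m$. If this result is written
$2\,z\,1\,\varphi(z)$ with $z \in L_1 \cap L_2$, then $\varphi(z) = 0^m$ and
$m \in K$. Conversely, if $m \in K$, some element of $L(A_0)$ is written
$2\,z\,1\,0^m$, and subtracting $q^m$ from it gives an element of $L(B_0)$.
\end{proof}

\begin{proposition}\label{encoding}
Let $A_0$ and $B_0$ be nonterminals of a unary conjunctive grammar. There are
processes $r_2, \dots, r_6$, $P$, $Q$ and an integer $p \geq 1$ such that, for
all $c \geq 0$,
$$D(P * \delta^{pc} Q) \neq \emptyset \quad\text{if and only if}\quad
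L(A_0) \cap (c + L(B_0)) \neq \emptyset.$$
\end{proposition}

\begin{proof}
Following an idea of \cite{JO1}, we store all the sets $L(A)$ in distinct
residue classes of the single set $Y$.

{\it Preparing the grammar.}
Give each nonterminal $A$ a new twin $A'$. Beside each conjunct $B + C$, add the
conjunct $B' + C'$ to the same rule. Then give $A'$ the same right-hand sides
as $A$. We have $L(A') = L(A)$, so the sets of the old nonterminals are
unchanged. After reordering, the first two conjuncts of each conjunctive rule
satisfy $\{B_1,C_1\} \cap \{B_2,C_2\} = \emptyset$.

Assign to the nonterminals distinct powers $g_A$ of $5$, and let $G$ be the
largest. A sum of at most four of these numbers determines its multiset of
summands. Put
$$\gamma(A,B,C) = 2G + g_A - g_B - g_C \in \{0, \dots, 3G\}.$$
Let $F_0 = \{g_A \mid A \to 1 \text{ is a rule}\}$. Let ${\cal F}$ be the
family of the subsets of $\{0, \dots, 3G\}$ that contain, for each conjunctive
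rule, at least one of its numbers $\gamma(A,B_i,C_i)$. This family is not
empty. Apply Proposition~\ref{fixpoint} with some $H > G$. By distributivity,
(\ref{eqY}) can be written
\begin{equation}\label{eqY2}
Y = (H + F_0) \;\cup \bigcup_{A \to \&_i (B_i + C_i)} \;
\bigcap_i \, (H + \gamma(A,B_i,C_i) + Y + Y).
\end{equation}

{\it Solving the equation.}
Put $p = 2H + 2G$, so that $p > 4G$, and
$$\langle A, n \rangle = p(n-1) + H + g_A, \qquad
Y' = \{\langle A, n \rangle \mid A \text{ a nonterminal},\ n \in L(A)\}.$$
We check that $Y'$ satisfies (\ref{eqY2}). The set $H + F_0$ consists of the
numbers $\langle A, 1 \rangle$ such that $A \to 1$ is a rule. So it suffices to
prove that, for each conjunctive rule,
\begin{equation}\label{rule}
\bigcap_i (H + \gamma(A,B_i,C_i) + Y' + Y') =
\Big\{\langle A, n \rangle \;\Big|\;
n \in \bigcap_i (L(B_i) + L(C_i))\Big\}.
\end{equation}
The inclusion from right to left follows from the identity
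$$H + \gamma(A,B,C) + \langle U, n \rangle + \langle V, n' \rangle =
\langle A, n+n' \rangle + g_U + g_V - g_B - g_C.$$
Let $y$ belong to the left-hand side. By the same identity, for each $i$ there
are nonterminals $U_i$, $V_i$ and numbers $n_i \in L(U_i)$, $n'_i \in L(V_i)$
such that
$$y = \langle A, n_i + n'_i \rangle + \varepsilon_i, \qquad
\varepsilon_i = g_{U_i} + g_{V_i} - g_{B_i} - g_{C_i}.$$
The $\varepsilon_i$ are congruent modulo $p$, and $|\varepsilon_i| < 2G < p/2$.
So they are all equal, and so are the sums $n_i + n'_i$. The equality
$\varepsilon_1 = \varepsilon_2$ says that the multisets $\{U_1,V_1,B_2,C_2\}$
and $\{U_2,V_2,B_1,C_1\}$ coincide. As $B_1$ and $C_1$ differ from $B_2$ and
$C_2$, the multisets $\{U_1,V_1\}$ and $\{B_1,C_1\}$ coincide. Hence all the
$\varepsilon_i$ are zero, and $\{U_i,V_i\} = \{B_i,C_i\}$ as multisets for
every $i$. This proves (\ref{rule}). By uniqueness, $Y = Y'$.

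{\it Recovering the sets $L(A)$.}
For a nonterminal $A$ of the original grammar, let
$$P_A = \delta^{G - g_A}(e*k) \;*\; \delta^{G - g_{A'}}(e*k).$$
Then $D(P_A) = 1 + G + ((Y - g_A) \cap (Y - g_{A'}))$. If
$\langle U, n \rangle - g_A = \langle V, n' \rangle - g_{A'}$, then $n = n'$
and $g_U + g_{A'} = g_V + g_A$, because $p > 4G$. Thus $U = A$ and $V = A'$.
Since $L(A) = L(A')$, we obtain
$$D(P_A) = \{1 + G + H + p(n-1) \mid n \in L(A)\}.$$
Take $P = P_{A_0}$ and $Q = P_{B_0}$. The result follows from
$D(P * \delta^{pc} Q) = 1 + (D(P) \cap (pc + D(Q)))$.
\end{proof}

\begin{corollary}\label{main}
Both in the typed and in the untyped calculus, $\sigma$-unification is
undecidable for problems whose only unknown is a term unknown occurring twice.

More precisely, there are fixed trees $r_2, \dots, r_6$ such that the set of
trees $a$ for which
$$X[l_1 \cdots l_6 \cdot \sh] = a * X[r_1 \cdots r_6 \cdot \sh]$$
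has a solution is recursively enumerable and complete for many-one reductions.
This set is the same in the two calculi.
\end{corollary}

\begin{proof}
By Proposition~\ref{reach}, in both calculi this set is
$\{a \mid D(a) \neq \emptyset\}$, which is recursively enumerable. Apply
Proposition~\ref{re} to a complete recursively enumerable set $K$, and then
Proposition~\ref{encoding}. The computable map
$m \mapsto P * \delta^{p q^m} Q$ is a reduction of $K$ to this set.
\end{proof}

\begin{corollary}\label{lambda}
In the simply typed $\lambda$-calculus, let $d, k : \iota$ and
$* : \iota \to \iota \to \iota$ be constants, let $e : \iota$ be a variable, and
let $\Phi$ be an unknown with six arguments of type $\iota$ and result of type
$\iota$. With the trees $l_i$ and $r_i$ of Corollary~\ref{main}, it is
undecidable, given a tree $a$, whether
$$\lambda e~(\Phi~l_1 \dots l_6) = \lambda e~(a * (\Phi~r_1 \dots r_6))$$
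has a solution modulo $\beta\eta$.
\end{corollary}

\begin{proof}
Let $\lambda y_1 \dots \lambda y_6~x$ be the long normal form of a candidate
for $\Phi$. Substitution avoids capture, so $e$ is not free in $x$. As the
$y_i$ have atomic type, replacing them by trees in $x$ gives a long normal term.
So the candidate is a solution if and only if the two terms obtained by these
replacements in the two sides are identical, up to the names of bound
variables. Write $x$ in de Bruijn notation, numbering
$y_1, \dots, y_6, d, k, *$ from $1$ to $9$ and any other free symbols from $10$
on. The identity then reads $x[s_0] = a * x[t_0]$. By Proposition~\ref{reach},
there is a solution if and only if $D(a) \neq \emptyset$.
\end{proof}

\begin{definition}
A problem is {\it linear} if no unknown occurs twice in it. Occurrences are
counted in the problem as it is written. The two sides need not be normal, and
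their normal forms may repeat unknowns.
\end{definition}

\begin{proposition}\label{elim}
In either calculus, from a linear problem one can compute a linear problem
without substitution unknowns that is solvable if and only if the first one is.
\end{proposition}

\begin{proof}
In both calculi the new problem will be an instance of the old one, so we only
have to show that solvability is preserved.

In the typed calculus, replace each $S$ of sort $\Gamma \vdash \Delta$ by
$X_1 \cdots X_{|\Delta|} \cdot \sh^{|\Gamma|}$ with new unknowns $X_i$. If there
is a solution, the same replacement turns it into a solution $\theta$ whose
values contain no substitution unknown. With $n = |\Delta|$, we have
$\theta S = {\tt 1}[\theta S] \cdots {\tt n}[\theta S] \cdot
(\sh^n \circ \theta S)$. The substitution $\sh^n \circ \theta S$ has sort
$\Gamma \vdash \mathit{nil}$, so its normal form is $\sh^{|\Gamma|}$. Hence the
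new problem is solvable.

In the untyped calculus, let $m(c)$ be the number of occurrences of $\sh$ in an
expression $c$, all indices being written out. Let $a = b$ be the problem and
$N = 1 + m(a) + m(b)$. Replace each $S$ by $X_1 \cdots X_N \cdot \id$ with new
unknowns $X_i$.

For substitutions $E$ and $E'$ without unknowns, write $E \preceq_n E'$ if
${\tt i}[E] = {\tt i}[E']$ for $1 \leq i \leq n$ and
$\sh^n \circ E = R \circ \sh^n \circ E'$ for some $R$ without unknowns. If
$E \preceq_{n+1} E'$, then $\sh \circ E \preceq_n \sh \circ E'$, and also
$E \preceq_n E'$ (replace $R$ by $\lift R$). If $E \preceq_n E'$, then
$u \cdot E \preceq_{n+1} u \cdot E'$ and $\lift E \preceq_{n+1} \lift E'$.

Let $\theta$ be a solution, which we may take without unknowns. Let $c$ be a
subexpression of the problem, let $m(c) < n \leq N$ and let $E \preceq_n E'$.
We claim that there is a replacement $\theta'$ of the unknowns of $c$ by
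expressions without unknowns, with each $\theta' S$ of the form
$x_1 \cdots x_N \cdot \id$, such that
$$\begin{array}{l@{\qquad}l}
(\theta c)[E] = (\theta' c)[E'] & \text{if $c$ is a term,} \\[2pt]
\theta c \circ E \preceq_{n - m(c)} \theta' c \circ E' &
\text{if $c$ is a substitution.}
\end{array}$$
The proof is by induction on $c$. As $E \preceq_0 E'$, we can write
$E = R \circ E'$.
\begin{itemize}
\item If $c$ is ${\tt 1}$, $\id$ or $\sh$, the claim follows from $n \geq 1$ and
the properties above.
\item If $c = X$, take $\theta' X = (\theta X)[R]$.
\item If $c = S$, take $x_i = {\tt i}[\theta S \circ R]$. Then
$\theta S \circ E$ and $\theta' S \circ E'$ have the same first $N$ components.
Moreover $\sh^N \circ \theta' S \circ E' = E'$ and
$\sh^N \circ \theta S \circ E = (\sh^N \circ \theta S \circ R) \circ E'$. So
$\theta S \circ E \preceq_N \theta' S \circ E'$.
\item If $c$ is an application or has the form $u \cdot s$, apply the induction
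hypothesis to both parts with $E$ and $E'$. If $c$ is an abstraction, apply it
to the body with $\lift E$ and $\lift E'$.
\item If $c$ is $c'[s]$ or $c' \circ s$, apply it first to $s$. Then apply it to
$c'$, with $\theta s \circ E$, $\theta' s \circ E'$ and $n - m(s)$.
\end{itemize}
By linearity, the replacements obtained for two parts have disjoint domains
and can be merged. Taking $E = E' = \id$ and $n = N$ for $a$ and for $b$, we
get $\theta' a = \theta a = \theta b = \theta' b$. So the new problem is
solvable.
\end{proof}

\begin{definition}
In the untyped calculus, the {\it blank} is $o = \lambda {\tt 1}$. In the typed
calculus, we reserve for each type $T$ a new unknown $O_T$ of sort
$\mathit{nil} \vdash T$, and the blank of sort $\Gamma \vdash T$ is
$o = O_T[\sh^{|\Gamma|}]$. In both cases, a substitution without substitution
unknowns maps a blank to a blank, which we write $o[s] = o$.

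A {\it value} is a term built from indices and blanks by application and
abstraction. Its {\it size} is its number of nodes, where an index or a typed
blank counts as one node. An {\it environment} is a substitution
$u_1 \cdots u_p \cdot \sh^n$ in which the $u_i$ are values.
\end{definition}

\begin{proposition}\label{small}
Consider a linear problem without substitution unknowns. Let $N$ be the number
of its applications and abstractions and, in the typed calculus, let
${\cal T}$ be the set of types of its subterms. If the problem is solvable, it
has a solution in which each unknown is mapped to a value built from indices
and blanks with at most $N$ nested applications and abstractions. In the typed
calculus, all the nodes of these values can be given types in ${\cal T}$.
\end{proposition}

\begin{proof}
Let $\theta$ be a solution of $a = b$. In the terms $\theta X$, replace the
term unknowns by blanks. Replace the substitution unknowns by $\id$ in the
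untyped calculus, and by $o \cdots o \cdot \sh^{|\Gamma|}$ in the typed one.
After normalization, every $\theta X$ is a value.

To each occurrence $c$ of a subexpression of the problem, we attach an
environment $E_c$ and a {\it result} $R_c$. The result is the value
$(\theta c)[E_c]$ if $c$ is a term, and the environment $\theta c \circ E_c$ if
$c$ is a substitution. The environments are defined as follows.
\begin{itemize}
\item The two sides of the problem have environment $\id$.
\item If $c$ is an application or has the form $u \cdot s$, both parts have
environment $E_c$.
\item If $c$ is an abstraction, its body has environment $\lift E_c$.
\item If $c$ is $c'[s]$ or $c' \circ s$, then $E_s = E_c$ and $E_{c'} = R_s$.
\end{itemize}

Let ${\cal N}$ be the set of sizes of the results of the applications and
abstractions of the problem. It has at most $N$ elements. Say that a value is
{\it kept} if it is an application or an abstraction, its size is in
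${\cal N}$ and, in the typed calculus, its immediate subterms have types in
${\cal T}$. The result of each application or abstraction of the problem is
kept. Define a map $\pi$ on values by
$$\begin{array}{l@{\qquad}l}
\pi {\tt i} = {\tt i}, & \\
\pi (u~v) = (\pi u~\pi v) & \text{if $(u~v)$ is kept,} \\
\pi (\lambda u) = \lambda (\pi u) & \text{if $\lambda u$ is kept,} \\
\pi u = o & \text{in all other cases.}
\end{array}$$
It preserves sorts, and we extend it to environments componentwise.

An environment $\rho$ whose components are all indices changes neither the
size nor the type of any subterm, and the components of $\lift \rho$ are again
indices. By induction on $u$ we get $\pi(u[\rho]) = (\pi u)[\rho]$. The case
$\rho = \sh$ gives
\begin{equation}\label{lift}
\pi(\lift E) = \lift (\pi E).
\end{equation}

Next, for each value $x$ and environment $E$, we define a value $x^E$. If $x$
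is an index, then $x^E = x$. If $x$ is not an index and $x[E]$ is not kept, then
$x^E = o$. In the remaining cases, $(x_1~x_2)^E = (x_1^E~x_2^E)$ and
$(\lambda x_1)^E = \lambda (x_1^{\lift E})$. By induction on $x$, using
(\ref{lift}) for abstractions,
\begin{equation}\label{prune}
x^E[\pi E] = \pi(x[E]).
\end{equation}
The applications and abstractions created along a branch of $x^E$ correspond to
nested kept subterms of $x[E]$. Their sizes are distinct elements of
${\cal N}$, so there are at most $N$ of them. If the type of $x$ is in
${\cal T}$, so are the types of all the nodes of $x^E$.

By linearity, each unknown $X$ has just one environment $E_X$, and we can put
$\theta' X = (\theta X)^{E_X}$. These values have the required form. We claim
that $(\theta' c)[\pi E_c] = \pi R_c$ for each term $c$ of the problem, and
$\theta' c \circ \pi E_c = \pi R_c$ for each substitution $c$. The proof is by
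induction on $c$.
\begin{itemize}
\item If $c$ is an unknown, this is (\ref{prune}).
\item If $c$ is ${\tt 1}$, $\id$ or $\sh$, it holds because $\pi$ acts
componentwise on environments. With the induction hypothesis, this also
settles the case $c = u \cdot s$.
\item If $c$ is an application or an abstraction, $R_c$ is kept. We use the
induction hypothesis, together with (\ref{lift}) for an abstraction.
\item If $c = c'[s]$, then
$(\theta' c)[\pi E_c] = (\theta' c')[\theta' s \circ \pi E_s]
= (\theta' c')[\pi R_s] = \pi R_{c'} = \pi R_c$.
The case $c = c' \circ s$ is the same.
\end{itemize}
As $\pi\,\id = \id$, we conclude that
$\theta' a = \pi(\theta a) = \pi(\theta b) = \theta' b$.
\end{proof}

\begin{proposition}\label{linear}
In either calculus, the solvability of linear problems is decidable.
\end{proposition}

\begin{proof}
By Proposition~\ref{elim}, we may assume that there is no substitution unknown.
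It suffices to examine the candidates described in Proposition~\ref{small}.

In the typed calculus, the indices in a candidate for an unknown of sort
$\Gamma \vdash T$ are at most $|\Gamma| + N$. So there are finitely many
candidates, and we test each of them by normalization.

In the untyped calculus, there are finitely many candidates up to the choice of
their indices. For each shape, regard these indices as positive integer
parameters. Evaluate both sides by structural recursion, keeping substitutions
in the form $u_1 \cdots u_p \cdot \sh^n$ and never shortening them by the rules
${\tt 1} \cdot \sh \to \id$ and ${\tt 1}[s] \cdot (\sh \circ s) \to s$. Then
$p$ and $n$ do not depend on the parameters, and each index is a constant or a
parameter plus a constant. The value of an index is inspected only in
(\ref{index}), where we branch on the cases $i = 1, \dots, i = p$ and $i > p$.
This gives finitely many branches, each ending with two pure terms whose
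indices have the form just described. The tests made on a branch and the
identity of these two terms are expressed by a formula of Presburger arithmetic
in the parameters, and its satisfiability is decidable.
\end{proof}

\begin{corollary}\label{dichotomy}
Fix finitely many term or substitution unknowns and, for each of them, a
positive bound on the number of its occurrences. In the typed calculus, let the
sorts be part of the input. In either calculus, $\sigma$-unification for the
equations between terms that use only these unknowns and respect these bounds
is decidable if and only if all the bounds are equal to $1$.
\end{corollary}

\begin{proof}
If all the bounds are $1$, apply Proposition~\ref{linear}. If a term unknown
may occur twice, apply Corollary~\ref{main}. If a substitution unknown $S$ may
occur twice, give it the sort $\Delta_0 \vdash \Delta_0$ and replace $X$ by
${\tt 1}[S]$ in ${\cal E}_a$. This preserves solvability, since
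${\tt 1}[x \cdot \sh] = x$.
\end{proof}

\begin{remark}
The reduction of \cite{Dowek} can be applied to the known refinements of
Goldfarb's theorem. Levy and Veanes \cite{LV} prove undecidability with two
second order variables occurring at most twice each, and with one unary second
order variable. Ganzinger, Jacquemard and Veanes \cite{GJV} prove it with one
second order variable occurring twice. These three results allow first order
variables in addition, and each of those becomes a further unknown of the
$\sigma$-calculus. Cerna and Parsert \cite{CP} need only one unknown, but they
work modulo associativity and use nested occurrences, whose number is not
bounded. In Corollaries~\ref{main} and~\ref{lambda} there are two occurrences
of unknowns in all, they are not nested, and no axiom is added.

On the decidable side, the closest result is the algorithm of \cite{Linear} for
second order problems modulo $\beta\eta$ in which no second order variable is
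repeated. Proposition~\ref{linear} concerns $\sigma$ alone, and it covers all
types, the untyped calculus and substitution unknowns. Shrinking a solution by
erasing the subterms that the problem does not describe is a familiar method in
the analysis of cryptographic protocols \cite{RT}.
\end{remark}

\begin{remark}
Proposition~\ref{reach} describes a computation by comparing a list with a
shifted copy of itself. This device goes back at least to \cite{Goldfarb}, and
it is used in \cite{LV,GJV} to relate second order equations to ground
rewriting. What we add is the use of a leaf $e$ that the unknown cannot
mention. If $e$ were a constant, as it would be in the languages without
binders of \cite{Goldfarb,CP}, we would have $e \Rightarrow e$. Then
$\Rightarrow^*$ would be the reachability relation of an ordinary ground
rewrite system, which is decidable \cite{DT}. Without this step, a process that
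has finished cannot wait for its neighbour, so the product of two processes
intersects their sets of durations. This is what brings the theorem of Je\.z
and Okhotin \cite{JO} into play.

The number of unknowns and the number of occurrences in Corollary~\ref{main}
are optimal. We do not know whether the number six of components can be
lowered.
\end{remark}

\end{document}
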